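# A sharp horizon–accuracy law for multi-step dual control in autonomous search at fixed altitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step dual control for exploration and exploitation (MS-DCEE) steers a mobile sensor towards the estimated source of a release while penalising the predicted uncertainty of the estimate. We determine how its final accuracy depends on the prediction horizon $N$. The sensor flies at a positive altitude, the noise is Gaussian, and the emission rate, decay rate and wind may be unknown within compact ranges. The Bayesian filter is exact, and predicted moments are conditional expectations. Without assuming excitation or consistency, we prove that the limiting mean-square error is $O(N^{-1/2})$ for every prior, and that the worst case over priors has exactly this order. When the horizon is half the elapsed time, the estimate converges to the source and the expected cost of $T$ steps is $O(\sqrt T)$. No controller improves this order if the source has a prior density given the environment. We also treat a fixed prior in two settings: the same plume on a fine grid with a positive prior density, and a Gaussian concentration profile in any dimension with a Gaussian prior, both without input penalty. There, every bounded horizon misses the source with probability one, and a horizon ramped up to $N$ leaves an error of exact order $N^{-1/2}$.

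## 1 Introduction

A robot searching for a gas leak receives one noisy concentration reading per step. Readings taken at one place constrain the source only to a level curve of the plume, so localisation requires movement. The robot is also expected to approach the source and stay there, and these two demands conflict.

Stochastic model predictive control (SMPC) attends to the second demand by tracking the current estimate. Informative path planning attends to the first (Vergassola et al., 2007; Hutchinson et al., 2018). Dual control for exploration and exploitation (DCEE), introduced by Chen et al. (2021), combines them in a tractable substitute for the optimal dual controller of Feldbaum (1960). Tan et al. (2022) extended it to $N$ steps and observed in simulation that longer horizons find the source sooner.

The available theory does not explain the benefit of the horizon. The error bound of Tan et al. (2022, Theorem 9) increases linearly with $N$. It also rests on the assertion, in their Theorem 4, that the posterior mean tends to the true source. In closed loop the controller chooses the data, so this assertion is the main thing to be decided. Li, Chen and Yang (2023) and Li, Chen, Yang and Yan (2023) obtain error bounds for ensembles of gradient estimators, the latter under persistent excitation. Dong et al. (2026) prove local convergence of a numerical solver for DCEE and leave its closed loop for future work.

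Feedback is known to obstruct learning in other problems (Lai and Robbins, 1982; McLennan, 1984; Easley and Kiefer, 1988; Keskin and Zeevi, 2018). The closest results are those of Kaji et al. (2026a,b). For Gaussian linear regression with a scalar action, they prove that smooth policies and discounted optimal policies almost surely fail to learn regular parameters. Those failure theorems concern a fixed policy or discount factor. The question here is how large the remaining error is as a function of the lookahead, with vector actions and a nonlinear sensor.

The main contribution is an answer for the plume of Tan et al. (2022), observed from a positive altitude, with the cost made precise in Section 3. For continuous motion started inside the source region,

$$
cN^{-1/2}\ \le\ \sup_{\text{priors}}\ \lim_{t\to\infty}\mathbb E|x_t-s|^2\ \le\ CN^{-1/2},
$$

where $x_t$ is the agent and $s$ the source (Theorems 5 and 6). For SMPC the same supremum stays bounded away from zero. A horizon equal to half the elapsed time removes the error. For priors with a source density, it also brings MS-DCEE within a constant factor of the optimal dual controller (Theorem 7).

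Theorems 8 and 9 show, in the two settings named in the abstract, that the error also persists for ordinary fixed priors. We do not prove a fixed-prior lower bound for the original plume with continuous motion.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $x_+=\max(x,0)$. Positive constants $c,C$ may change from line to line and never depend on $N$, $t$ or $T$. For total variation and Kullback–Leibler divergence we use (Tsybakov, 2009, Lemmas 2.5 and 2.6)

$$
\mathrm{TV}(P,P')^2\le\tfrac12\mathrm{KL}(P\|P'),\qquad \int\min(dP,dP')\ge\tfrac12e^{-\mathrm{KL}(P\|P')}. \tag{1}
$$

## 2 Problem formulation and motivation

### 2.1 Autonomous search problem formulation

Starting from a given $x_1$, the horizontal position and the readings obey

$$
x_{t+1}=x_t+u_t,\qquad z_t=M(x_t,\theta)+v_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U. \tag{2}
$$

The $v_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\theta$, with $\sigma>0$. At a known altitude $H>0$ above the source, the concentration is

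$$
M(x,\theta)=\frac q\rho\exp\big(-b\rho+a\cdot(s-x)\big),\qquad \rho=\sqrt{|x-s|^2+H^2}. \tag{3}
$$

This is the model of Tan et al. (2022) with its physical constants grouped. Their simulations use $H=1$ m.

The parameter is $\theta=(s,\eta)$. The source $s$ lies in a compact convex set $\mathcal O\subset\mathbb R^2$ with nonempty interior. The environment $\eta=(q,b,a)$ lies in a compact convex set $\mathcal E\subset(0,\infty)^2\times\mathbb R^2$, which may be a single point. A prior is any probability measure on $\Theta=\mathcal O\times\mathcal E$. It *has a source density* if the conditional law of $s$ given $\eta$ has a density $\pi(s|\eta)$.

Let $I_t$ be the information in the first $t$ readings, and write $\mathbb E_t=\mathbb E[\,\cdot\,|I_t]$. The posterior mean, covariance and total variance of the source are

$$
m_t=\mathbb E_ts,\qquad P_t=\mathrm{Cov}(s|I_t),\qquad p_t=\operatorname{tr}P_t.
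$$

By martingale convergence they have almost sure limits, and $\mathbb Ep_\infty=\mathbb E|m_\infty-s|^2$.

### 2.2 Stochastic model predictive control

The stage cost of DCEE is the squared distance to the predicted mean plus the predicted variance. The meaning of "predicted" matters. For a position $x$ planned at time $t$, the tower property gives

$$
\mathbb E_t\big[|x-m_{t+k}|^2+p_{t+k}\big]=\mathbb E_t|x-s|^2=|x-m_t|^2+p_t .
$$

Averaging the whole stage cost over future readings therefore returns the SMPC cost, which has no incentive to explore.

To retain the dual effect, we predict each moment separately by its conditional expectation. The predicted mean is $\mathbb E_tm_{t+k}=m_t$. The predicted variance is $p_{k|t}=\mathbb E_tp_{t+k}$, computed along the planned positions. It depends on the plan and is nonincreasing in $k$.

## 3 Multi-step dual control for exploration and exploitation

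We use scalar weights: $1$ on the state, $R\ge0$ on the input and $S\ge1$ at the terminal step. Define

$$
\ell(x,m)=|x-m|^2-\min_{y\in\mathcal X}|y-m|^2 .
$$

At time $t$, with horizon $n$, MS-DCEE minimises

$$
J_t=\sum_{k=1}^{n}\Big[R|u_{k-1|t}|^2+w_k\big(\ell(x_{k|t},m_t)+p_{k|t}\big)\Big],\qquad w_1=\dots=w_{n-1}=1,\quad w_n=S, \tag{4}
$$

over plans with $x_{0|t}=x_t$, $x_{k|t}=x_{k-1|t}+u_{k-1|t}\in\mathcal X$ and $u_{k-1|t}\in\mathcal U$. It then applies $u_t=u_{0|t}$. Terms that do not depend on the plan have been removed from (4). SMPC is obtained by replacing $p_{k|t}$ with $p_t$.

The cost is continuous in the plan, and the minimum is attained in all models below. Ties are broken by a fixed measurable rule that depends only on the readings and the current horizon.

The horizon at time $t$ is $N_t$, a deterministic nondecreasing *schedule* with limit $N\le\infty$. Tan et al. (2022) use the constant schedule. We also use the *ramp*

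$$
N_t=\min\big(N,\lceil t/2\rceil\big). \tag{5}
$$

Except in Section 5.2, $\mathcal X$ and $\mathcal U$ are compact and $0\in\mathcal U$.

**Assumption 1.** For all $x\in\mathcal X$ and $m\in\mathcal O$ there is $u\in\mathcal U$ with $x+u\in\mathcal X$ and
$$\ell(x,m)+R|u|^2+S\ell(x+u,m)\le S\ell(x,m).$$

**Assumption 2.** There is $C_0$ such that, for every $x\in\mathcal X$ and $j\ge1$, some admissible open-loop path of $j$ steps from $x$ admits an estimator $\hat s$ with $\sup_{\theta\in\Theta}\mathbb E_\theta|\hat s-s|^2\le C_0/j$.

Assumption 2 says that a planned survey could locate the source. It places no condition on the path the controller actually follows. We consider two motion models.

* **Free flight.** $\mathcal X$ is convex and contains $\mathcal O$, and $\mathcal U$ contains a ball about the origin. For some $k\in(0,1]$ with $k(\mathcal O-\mathcal X)\subset\mathcal U$, we take $S\ge(1+Rk^2)/(2k-k^2)$. Equality is the Lyapunov equation of Tan et al. (2022) for the gain $-kI$. This gain is admissible everywhere, so no terminal constraint is needed. Here $\ell(x,m)=|x-m|^2$.
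* **Grid motion.** $\mathcal O=[0,n_1h]\times[0,n_2h]$, $\mathcal X=\mathcal O\cap h\mathbb Z^2$ and $\mathcal U=h\{-1,0,1\}^2$, so the agent hovers or moves in one of eight directions. We take $R=0$ and $S\ge\max(n_1,n_2)$.

**Lemma 3.** For the plume (3), Assumptions 1 and 2 hold in free flight. They also hold for grid motion when $h$ is below a positive threshold depending only on $\Theta$ and $H$.

*Proof.* See Appendix A.

## 4 Convergence and the horizon law

### 4.1 Recursive feasibility and dissipation

Hovering is always admissible, so (4) is recursively feasible. The difficulty is that a receding-horizon controller might plan to explore at every step and never do so. The next lemma excludes this.

Let $J_t^*(n)$ be the minimum of (4), and put $J_t^*=J_t^*(N_t)$ and $\omega_t=N_t-1+S$. Along the optimal plan define

$$
D_t=R|u_t|^2+\ell(x_{t+1},m_t)+\big(p_{1|t}-p_{N_t|t}\big).
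$$

All three terms are nonnegative. Also define

$$
\Phi(m)=\max_{y\in\mathcal X}\big(2y\cdot m-|y|^2\big),\qquad \Gamma_t=\mathbb E_t\Phi(m_{t+1})-\Phi(m_t).
$$

Since $\Phi$ is convex, $\Gamma_t\ge0$ and $\sum_t\mathbb E\Gamma_t\le\mathbb E\Phi(s)-\mathbb E\Phi(m_1)<\infty$. In free flight, $\Gamma_t=\mathbb E_t|m_{t+1}-m_t|^2=p_t-p_{1|t}$.

**Lemma 4.** Under Assumptions 1 and 2 there is $C_1$, independent of the prior, such that for every $n$,

$$
J_t^*(n)\le C_1\sqrt n,\qquad p_{n|t}\le C_1/\sqrt n\ \text{ along an optimal plan of horizon } n. \tag{6}
$$

Moreover, with $\varepsilon_t=C_1\sum_{n=N_t}^{N_{t+1}-1}n^{-1/2}$,

$$
\mathbb E_tJ_{t+1}^*\le J_t^*-D_t+\omega_t\Gamma_t+\varepsilon_t. \tag{7}
$$

*Proof.* See Appendix B.

The last term of $D_t$ is the reduction in variance that the plan postpones beyond its first step. For a bounded horizon, (7) makes it summable. The actual variance therefore inherits the bound (6) on the planned variance.

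### 4.2 Limiting accuracy

**Theorem 5.** Suppose Assumptions 1 and 2 hold. For every prior:

(i) If $N<\infty$, then almost surely $p_\infty\le C_1/\sqrt N$ and $\ell(x_{t+1},m_t)\to0$. In free flight, $x_t$ converges almost surely to $x_\infty=m_\infty$, and $\mathbb E|x_\infty-s|^2\le C_1/\sqrt N$.

(ii) In free flight with constant horizon $N$,
$$
\mathbb E|m_t-s|^2\le\Big(1-\frac1{N+S}\Big)^{t-1}\mathbb Ep_1+\frac{2C_1}{\sqrt N}.
$$

(iii) If $N_t\to\infty$ and $N_t=O(t)$, then $m_t\to s$ almost surely.

*Proof.* See Appendix C.

The main result is that this dependence on $N$ is exact.

**Theorem 6 (horizon law).** Consider the plume (3) in free flight, with $x_1$ in the interior of $\mathcal O$. There is $c>0$ such that every schedule with limit $N<\infty$ satisfies

$$
\frac c{\sqrt N}\ \le\ \sup_{\text{priors}}\mathbb E|x_\infty-s|^2\ \le\ \frac{C_1}{\sqrt N}.
$$

The lower bound holds even with a known environment. Among schedules with $N_t=O(t)$, the estimate converges almost surely to the source for every prior if and only if $N_t\to\infty$. For SMPC there is a single prior with $\mathbb E|x_t-s|^2\ge c$ for all $t$ and all schedules.

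*Proof.* See Appendix D.

Thus, for the cost (4), the consistency asserted in Theorem 4 of Tan et al. (2022) fails in general at every fixed horizon.

The exponent has a simple explanation. Suppose the crosswind uncertainty is $\epsilon$. A sidestep of length $\delta$ costs $\delta^2$, and it lowers the variance by about $\epsilon^4\delta^2$ at each of $N$ predicted stages. Probing stops paying when $N\epsilon^4$ is of order one.

### 4.3 Order-optimal search with a growing horizon

**Theorem 7.** Consider the plume (3) in free flight.

(i) Under the ramp (5) with $N\le\infty$, for every prior and every $T$,
$$
\mathbb E\sum_{t=1}^T\big(|x_t-s|^2+R|u_t|^2\big)\le C\Big(\sqrt T+\frac T{\sqrt N}\Big),
$$
where $C$ does not depend on the prior.

(ii) If the prior has a source density, then for all sufficiently large $T$ every causal controller satisfies $\mathbb E\sum_{t=1}^T|x_t-s|^2\ge c\sqrt T$.

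*Proof.* See Appendix E.

Part (ii) applies to the optimal dual controller that knows $T$. MS-DCEE with $N_t=\lceil t/2\rceil$ matches it up to a constant factor, using open-loop plans, no added dither and no knowledge of $T$.

## 5 Case studies

The unfavourable prior in Theorem 6 depends on $N$. This section proves the same law for fixed priors in two settings.

### 5.1 The plume searched on a grid

A grid agent cannot reach a general source position, so we measure the error of its estimate.

**Theorem 8.** Consider the plume (3) with grid motion satisfying Assumption 2. Fix a prior with a source density that is positive almost everywhere on $\mathcal O$.

(i) For every bounded schedule, $\mathbb P(m_\infty=s)=0$.

(ii) Under the ramp (5), $c/\sqrt N\le\mathbb E|m_\infty-s|^2\le C_1/\sqrt N$ for all $N<\infty$.

*Proof.* See Appendix F.

### 5.2 A Gaussian profile with unknown emission rate

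With continuous motion, each revision of the estimate moves the agent and produces new information. This might conceivably sustain learning forever. We show that it does not in the following model.

Let $\mathcal X=\mathcal U=\mathcal O=\mathbb R^d$, $R=0$ and $S=1$. The source has a nondegenerate Gaussian prior, and the readings have multiplicative noise:

$$
\log z_t=\log q-\frac{|x_t-s|^2}{2W^2}+v_t,\qquad v_t\sim\mathcal N(0,\sigma^2). \tag{8}
$$

The width $W$ is known and $q>0$ is unknown. The filter uses only ratios of readings, which corresponds to a flat prior on $\log q$. In this subsection $I_t$ is the information in those ratios.

**Theorem 9.** In this model, for every $d\ge1$ and every starting point:

(i) For every bounded schedule, $x_t$ converges almost surely and $\mathbb P(x_\infty=s)=0$.

(ii) Under the ramp (5), $c/\sqrt N\le\mathbb E|x_\infty-s|^2\le C/\sqrt N$ for all $N<\infty$.

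*Proof.* See Appendix G.

For $d=1$, the mechanism behind (i) is the multiplicative contraction of the gap between the action and its running average, identified by Kaji et al. (2026a,b). In higher dimensions the least explored direction rotates as data arrive. Our proof shows that this rotation cannot enlarge the gap in that direction, with estimates uniform in $N$.

## 6 Conclusion

For a plume observed from a positive altitude, the worst-case limiting mean-square error of MS-DCEE has exact order $N^{-1/2}$. Longer prediction therefore improves the guarantee, while no bounded horizon ensures exact localisation. A horizon of half the elapsed time restores consistency and, for priors with a source density, attains the optimal order of cumulative cost. Two questions remain open: the fixed-prior lower bound for (3) in free flight, and whether Theorems 8(ii) and 9(ii) hold without the initial ramp.

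# Appendix

Auxiliary symbols are local to each appendix.

## A Proof of Lemma 3

*Assumption 1.* In free flight take $u=k(m-x)$. The required inequality becomes $1+Rk^2+S(1-k)^2\le S$, which holds by the choice of $S$.

On the grid, $\ell(\cdot,m)$ is a sum over the two coordinates. Each summand is convex and vanishes at a nearest grid coordinate, which is at most $S$ steps away. One step towards that coordinate multiplies the summand by at most $1-1/S$. Hence $\ell(x+u,m)\le(1-1/S)\ell(x,m)$.

*Assumption 2.* Replace the coordinate $q$ by $\alpha=\log q+a\cdot s$. Then $\log M=\alpha-a\cdot x-b\rho-\log\rho$, which is real analytic in $x\in\mathbb R^2$. For a unit vector $e$ and $r\to\infty$,

$$
\log M(re,\theta)=-(b+a\cdot e)r-\log r+\alpha+b\,e\cdot s+o(1).
$$

Varying $e$ determines $b$, $a$, $\alpha$ and $s$. By analyticity, the restriction of $M(\cdot,\theta)$ to $\mathcal O$ determines $\theta$.

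A directional derivative of $\log M$ in the parameter has the form

$$
\dot\alpha-\dot a\cdot x-\dot b\rho+(b/\rho+1/\rho^2)(x-s)\cdot\dot s .
$$

If it vanishes on $\mathcal O$, it vanishes everywhere. Its linear growth along rays gives $\dot a=0$ and $\dot b=0$. Its limits along rays then give $\dot\alpha=0$ and $\dot s=0$. Thus, at each $\theta$, finitely many sensing points give an injective Jacobian, and hence a lower Lipschitz bound near $\theta$.

Cover $\Theta$ by finitely many such neighbourhoods. This handles all sufficiently close pairs $\theta,\theta'$. The remaining pairs form a compact set, and each is separated by some sensing point. We obtain $y_1,\dots,y_L\in\mathcal O$ with

$$
\sum_i|M(y_i,\theta)-M(y_i,\theta')|^2\ge c|\theta-\theta'|^2\quad\text{on }\Theta. \tag{9}
$$

Moving each $y_i$ to a nearest grid site changes the Jacobian by $O(h)$ on the convex set $\Theta$. So (9) persists, with a smaller $c$, on fine grids.

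In both motion models any point of $\mathcal X$ can be reached in a bounded number of steps. For large $j$, a path of $j$ steps can therefore take at least $cj$ readings at each $y_i$. Fit $\theta\in\Theta$ to the $L$ sample means by least squares. By (9) the mean-square error is at most $C/j$. For bounded $j$ use a constant estimator. ∎

## B Proof of Lemma 4

*Step 1.* Follow the survey of Assumption 2 for $j=\lceil\sqrt n\rceil$ steps, and then the inputs of Assumption 1 with $m=m_t$. The first $j$ steps cost at most $Cj$. The later position and input terms telescope to at most $S\max\ell$. The posterior mean minimises mean-square error, so $p_{k|t}\le C_0/j$ for $k\ge j$. Hence $J_t^*(n)\le C_1\sqrt n$. Since $J_t\ge np_{n|t}$, (6) follows.

*Step 2.* Take an optimal plan of horizon $n$ and append one input from Assumption 1. Write $\ell_k=\ell(x_{k|t},m_t)$. As a plan of horizon $n+1$, its cost exceeds $J_t^*(n)$ by

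$$
\big[\ell_n+R|u_{n|t}|^2+S\ell_{n+1}-S\ell_n\big]+p_{n|t}+S(p_{n+1|t}-p_{n|t})\le p_{n|t}. \tag{10}
$$

Thus $J_t^*(n+1)\le J_t^*(n)+C_1/\sqrt n$ at every time. In particular, $J_{t+1}^*\le J_{t+1}^*(N_t)+\varepsilon_t$.

*Step 3.* We now use the standard shift argument of predictive control (Mayne et al., 2000). Take $n=N_t$ and delete the first step of the extended plan. The result is $I_t$-measurable and admissible at time $t+1$.

Since $\ell(x,m)=|x|^2-2x\cdot m+\Phi(m)$, every planned position satisfies $\mathbb E_t\ell(x,m_{t+1})=\ell(x,m_t)+\Gamma_t$. The tower property gives $\mathbb E_tp_{k|t+1}=p_{k+1|t}$. The weights sum to $\omega_t$. By (10), the conditional expected cost of the shifted plan is at most

$$
J_t^*+p_{n|t}-\big(R|u_t|^2+\ell_1+p_{1|t}\big)+\omega_t\Gamma_t=J_t^*-D_t+\omega_t\Gamma_t .
$$

Together with Step 2, this proves (7). ∎

## C Proof of Theorem 5

Summing (7) and using $\sum_{t\le T}\varepsilon_t\le2C_1\sqrt{N_{T+1}}$ gives

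$$
\sum_{t\le T}\mathbb ED_t\le3C_1\sqrt{N_{T+1}}+\sum_{t\le T}\omega_t\mathbb E\Gamma_t. \tag{11}
$$

(i) The right side is bounded, so $\sum_tD_t<\infty$ almost surely. The terms $p_t-p_{1|t}=\mathbb E_t|m_{t+1}-m_t|^2$ are also almost surely summable. Hence $p_t-p_{N_t|t}\to0$ and $\ell(x_{t+1},m_t)\to0$. Now apply (6).

(ii) Let $\omega=N-1+S$ and $L_t=\mathbb EJ_t^*+\omega\mathbb Ep_t$. By (6) and (7),

$$
L_{t+1}\le L_t-\mathbb Ep_{t+1}+C_1/\sqrt N,\qquad \mathbb Ep_{t+1}\ge L_{t+1}/\omega-C_1/\sqrt N .
$$

With $L_*=2C_1\omega/\sqrt N$, these give $(1+1/\omega)(L_{t+1}-L_*)\le L_t-L_*$. The claim follows from $L_1-L_*\le\omega\mathbb Ep_1$ and $\omega\mathbb Ep_t\le L_t$.

(iii) Since $\omega_t=O(t)$ and $\sum_t\mathbb E\Gamma_t<\infty$, Kronecker's lemma shows that the right side of (11) is $o(T)$. Also $\mathbb Ep_\infty\le\mathbb Ep_{t+1}\le\mathbb ED_t+C_1/\sqrt{N_t}$. Averaging over $t$ gives $\mathbb Ep_\infty=0$. ∎

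## D Proof of Theorem 6

The upper bound, and the sufficiency of $N_t\to\infty$, follow from Lemma 3 and Theorem 5. For the lower bound fix $\eta\in\mathcal E$. Choose coordinates with $x_1=0$ and $a=(|a|,0)$. Then

$$
\log M(0,\theta)=\log q+a\cdot s-G(|s|^2),\qquad G(r)=\tfrac12\log(r+H^2)+b\sqrt{r+H^2},
$$

and $0<G'\le C$ on $[0,\infty)$.

*Step 1: a prior on a level curve.* Let $\epsilon>0$ be small. If $a\ne0$, the intermediate value theorem gives $\beta\in(0,C\epsilon^2]$ with

$$
2|a|\beta=G(\beta^2+\epsilon^2)-G(\beta^2).
$$

Put mass $1/4$ at each of $(\beta,\pm\epsilon)$ and mass $1/2$ at $(-\beta,0)$. If $a=0$, put mass $1/2$ at each of $(0,\pm\epsilon)$.

In both cases the atoms lie in $\mathcal O$, within $C\epsilon$ of the origin. The prior has mean zero and $\mathbb E|s|^2\ge\epsilon^2/2$. All atoms give the same value of $M(0,\theta)$, so readings at the origin leave the prior unchanged.

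*Step 2: the agent never moves.* Suppose the agent has stayed at the origin until time $t$. For any plan put $B=\sum_k|x_{k|t}|^2$.

For two atoms $\theta,\theta'$, the function $M(x,\theta)-M(x,\theta')$ vanishes at $x=0$ and has $x$-gradient $O(\epsilon)$. The divergence between the two laws of the planned readings is therefore at most $C\epsilon^2B$. By convexity, the same bound holds for the mutual information between $s$ and these readings. That mutual information is the expected divergence of the posterior from the prior.

The mean moves by at most $C\epsilon$ times the total variation between posterior and prior. By (1),

$$
p_t-p_{k|t}=\mathbb E_t|m_{t+k}-m_t|^2\le C\epsilon^4B .
$$

Since $\omega_t\le SN$, the cost of the plan exceeds that of hovering by at least $(1-CSN\epsilon^4)B$. Take $\epsilon=c'N^{-1/4}$ with $c'$ small. Hovering is then the unique minimiser. By induction $x_t=m_t=0$ for all $t$, and the mean-square error is at least $c/\sqrt N$. This also proves the necessity of $N_t\to\infty$.

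For SMPC, hovering at the mean is the unique minimiser for every $\epsilon$. So $\epsilon$ can be fixed independently of the schedule. ∎

## E Proof of Theorem 7

The following lemma includes a localisation that is needed in Appendix F.

**Lemma 10.** Assume (6) and (7), and use the ramp (5). Let $(\chi_t)_{t\ge t_0}$ be an adapted, nonincreasing, $\{0,1\}$-valued process with $\chi_t\Gamma_t\le\frac32\chi_t(p_t-p_{1|t})$. Then

$$
\sum_{t=t_0}^T\mathbb E[\chi_tp_t]\le C\Big(\sqrt T+\frac T{\sqrt N}\Big),\qquad \sum_{t=t_0}^T\mathbb E[\chi_tD_t]\le C\sqrt{\min(T,N)},
$$

where $C$ depends only on $C_1$, $S$, $t_0$ and an upper bound for $\mathbb Ep_1$.

*Proof.* Put $\alpha_t=\mathbb E[\chi_tp_t]$ and $A_T=\sum_{t=t_0}^T\alpha_t$. Then $\alpha_{t+1}\le\mathbb E[\chi_tp_{1|t}]\le\alpha_t$. Multiply (7) by $\chi_t$, use $\chi_{t+1}J_{t+1}^*\le\chi_tJ_{t+1}^*$, and sum:

$$
\sum_{t=t_0}^T\mathbb E[\chi_tD_t]\le3C_1\sqrt{N_{T+1}}+\tfrac32\sum_{t=t_0}^T\omega_t(\alpha_t-\alpha_{t+1}).
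$$

The weight $\omega_t$ increases only at odd times $t<2N$, and then by one. At those times $t>t_0$ we have $\alpha_t\le(\alpha_{t-1}+\alpha_t)/2$. Summation by parts therefore bounds the last sum by $\omega_{t_0}\alpha_{t_0}+\frac12A_{\min(T,2N)}$. Hence

$$
\sum_{t=t_0}^T\mathbb E[\chi_tD_t]\le C\sqrt{N_{T+1}}+\tfrac34A_{\min(T,2N)}. \tag{12}
$$

By (6), $\mathbb E[\chi_tD_t]\ge\alpha_{t+1}-C_1/\sqrt{N_t}$. Substituting in (12) gives

$$
\tfrac14A_T\le C\sqrt{N_{T+1}}+C_1\sum_{t\le T}N_t^{-1/2},
$$

which proves the first bound. Inserting it in (12) proves the second. ∎

*Proof of (i).* Apply Lemma 10 with $t_0=1$ and $\chi_t=1$. Then use $\mathbb E\big(|x_{t+1}-s|^2+R|u_t|^2\big)\le\mathbb ED_t+\mathbb Ep_t$.

*Proof of (ii).* We use a two-point argument at an uninformative optimum, as Broder and Rusmevichientong (2012) do for pricing. Put $L(\theta)=\mathbb E_\theta\sum_{t\le T}|x_t-s|^2$. Let $e=e(\eta)$ be a measurable unit vector orthogonal to $a$. Set $\beta=T^{-1/4}$ and $\theta'=(s+\beta e,\eta)$.

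The derivative of $M$ with respect to $s$ in direction $e$ vanishes at $x=s$. Hence $|M(x,\theta)-M(x,\theta')|\le C\beta(|x-s|+\beta)$. By the chain rule, the laws of the first $T$ readings satisfy

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C\beta^2\big(L(\theta)+T\beta^2\big).
$$

If $L(\theta)\le\sqrt T$, this is bounded by a constant. Since $|x-s|^2+|x-s-\beta e|^2\ge\beta^2/2$, (1) then gives $L(\theta)+L(\theta')\ge c\sqrt T$. The same conclusion is immediate if $L(\theta)>\sqrt T$. Therefore

$$
2\,\mathbb EL(\theta)\ge c\sqrt T\ \mathbb E_\eta\int\min\big(\pi(s|\eta),\pi(s+\beta e|\eta)\big)\,ds .
$$

The last expectation tends to one, by continuity of translation in $L^1$ and dominated convergence. ∎

## F Proof of Theorem 8

For a site $y$, let $\mathcal A(y,n)$ be the event that at most $n$ readings are ever taken away from $y$.

**Lemma 11.** For every $\epsilon>0$ there is $\delta>0$ such that, for every $n\ge1$, every causal controller and every estimator $\hat s$ based on all the readings,

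$$
\mathbb P\big(\mathcal A(y,n)\cap\{|\hat s-s|\le\delta/\sqrt n\}\big)\le\epsilon .
$$

*Proof.* Modify the experiment as follows. When the controller is about to take its $(n+1)$th reading away from $y$, take that reading and all later ones at $y$. The readings are unchanged on $\mathcal A(y,n)$. It suffices to bound $\mathbb P'(|\hat s-s|\le\delta/\sqrt n)$ in the modified experiment.

For fixed $\eta$, let $\psi_r$ be the flow in $s$ of the field obtained by rotating $\nabla_sM(y,\theta)$ through a right angle. It is defined near $\mathcal O$ for small $r$, uniformly in $\eta$. It preserves area and the value of $M(y,\theta)$.

Only $n$ readings can distinguish $s$ from $\psi_rs$. By (1), the two laws of the whole reading sequence are within $C|r|\sqrt n$ in total variation.

Let $\Delta(r)$ be the total variation between the prior and its image under $\psi_r$. The image has conditional density $\pi(\psi_{-r}s|\eta)$. Approximating $\pi(\cdot|\eta)$ in $L^1$ by continuous functions, and using dominated convergence in $\eta$, gives $\Delta(r)\to0$ as $r\to0$. Combining the two comparisons,

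$$
\mathbb P'\big(|\hat s-s|\le\delta/\sqrt n\big)\le\mathbb P'\big(|\hat s-\psi_rs|\le\delta/\sqrt n\big)+\Delta(r)+C|r|\sqrt n. \tag{13}
$$

Take $r=j\beta/\sqrt n$ for $j=1,\dots,k$. Suppose $|\nabla_sM(y,\theta)|\ge\kappa$ and $k\beta$ is small relative to $\kappa$. The $k$ points $\psi_rs$ are then at mutual distance at least $\kappa\beta/(2\sqrt n)$. If $\delta<\kappa\beta/4$, at most one of them is within $\delta/\sqrt n$ of $\hat s$. Averaging (13) over $j$ bounds its left side by

$$
\frac1k+\mathbb P\big(|\nabla_sM(y,\theta)|<\kappa\big)+\sup_{|r|\le k\beta}\Delta(r)+Ck\beta .
$$

The function $M(y,\cdot)$ is analytic and nonconstant in $s$, so its gradient is nonzero almost surely. Choose $k$, $\kappa$, $\beta$ and $\delta$ in that order. ∎

*Proof of (i).* Almost surely $s$ has a unique nearest site $y$. On $\{m_\infty=s\}$, the convergence $\ell(x_{t+1},m_t)\to0$ forces $x_t=y$ eventually. Thus $\{m_\infty=s\}$ is covered, up to a null set, by the countably many events $\mathcal A(y,n)$. By Lemma 11, its intersection with each of them is null.

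*Proof of (ii).* The upper bound is Theorem 5. For the lower bound fix a site $y$. Under the ramp with $N=\infty$ we have $m_t\to s$ and $p_t\to0$. Since the source density is positive, there is $t_0$ such that

$$
B=\{|m_{t_0}-y|\le h/12,\ \ p_{t_0}\le h^2/288\}
$$

has positive probability. All ramps with $N\ge t_0$ have the same trajectory up to $t_0$, so $B$ is the same event for all of them.

Let $\chi_t$ indicate that $B$ holds and that $|m_k-y|\le h/6$ for $t_0\le k\le t$. By Doob's inequality, $\chi_t=1$ for all $t$ with probability at least $\mathbb P(B)/2$.

If $|m-y|\le h/6$, every site $y'$ satisfies

$$
\ell(y',m)=|y'-m|^2-|y-m|^2\ge\tfrac23|y'-y|^2 .
$$

Consequently, for every vector $\xi$,

$$
\ell(y,m+\xi)=\max_{y'}\big[2(y'-y)\cdot\xi-\ell(y',m)\big]\le\tfrac32|\xi|^2 .
$$

On $\{\chi_t=1\}$ this gives $\Gamma_t=\mathbb E_t\ell(y,m_{t+1})\le\frac32(p_t-p_{1|t})$. Lemma 10 now yields $\mathbb E\sum_t\chi_tD_t\le C\sqrt N$.

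When $\chi_t=1$ and $x_{t+1}\ne y$, we have $D_t\ge2h^2/3$. By Markov's inequality, $\mathbb P(\mathcal A(y,n))\ge\mathbb P(B)/4$ for some $n\le C\sqrt N$. Lemma 11 with $\epsilon=\mathbb P(B)/8$ then gives

$$
\mathbb E|m_\infty-s|^2\ge\frac{\mathbb P(B)\,\delta^2}{8n}\ge\frac c{\sqrt N}.
$$

For the finitely many $N<t_0$, the error is positive by (i). ∎

## G Proof of Theorem 9

### G.1 The filter and the upper bound

Choose the unit of length so that $\sigma W^2=1$. By (8),

$$
y_t:=\sigma^{-1}\big(\log z_t+|x_t|^2/(2W^2)\big)=\alpha_0+x_t\cdot s+v_t/\sigma,
$$

where $\alpha_0$ does not depend on $t$. Let bars denote averages over times $1,\dots,t$, and put

$$
c_t=\sqrt{t/(t+1)},\qquad g_t=c_t(x_{t+1}-\bar x_t).
$$

The contrasts $c_t(y_{t+1}-\bar y_t)$ generate the filtration. Each equals $g_t\cdot s$ plus a noise term, and these noise terms are independent standard normal variables. The posterior is therefore Gaussian. With $\Lambda_t=P_t^{-1}$,

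$$
\Lambda_{t+1}=\Lambda_t+g_tg_t^{\top},\qquad \Lambda_t=\Lambda_1+\sum_{k\le t}(x_k-\bar x_t)(x_k-\bar x_t)^{\top}, \tag{14}
$$

$$
m_{t+1}-m_t=\frac{P_tg_t}{\sqrt{1+g_t^{\top}P_tg_t}}\,\nu_{t+1}, \tag{15}
$$

where $\nu_{t+1}$ is standard normal and independent of $I_t$.

Assumption 1 holds with $u=m-x$. For $n>d$, plan to visit $m_t$, then the $d$ points displaced from it by $n^{1/4}$ along the axes, and then to remain at $m_t$. Differences of the readings estimate $s$ with mean-square error $2d/\sqrt n$. Thus $J_t^*(n)\le3d\sqrt n+dp_1$. For $n\le d$, remaining at $m_t$ costs at most $dp_1$. So (6) holds.

The proofs of (7), Theorem 5 and Lemma 10 need only (6), Assumption 1 and $\mathbb E|s|^2<\infty$. They apply here as in free flight. In particular $x_\infty=m_\infty$, and the upper bound holds.

### G.2 The gap in the least explored direction

Put $\lambda_t=\|P_t\|$, $\mu_t=1/\lambda_t$ and $e_t=m_t-\bar x_t$. Define

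$$
f_t=\min\{|v\cdot e_t|:\ |v|=1,\ \Lambda_tv=\mu_tv\}.
$$

The next two lemmas concern a time $t$ at which

$$
N\lambda_t^2\le\frac1{110\sqrt d}. \tag{16}
$$

Once (16) holds it holds at all later times, and it implies $\lambda_t<1/10$.

**Lemma 12.** Under (16), every unit eigenvector $v$ of $P_t$ satisfies $|v\cdot(x_{t+1}-m_t)|\le|v\cdot e_t|/10$.

*Proof.* Write $n=N_t$ and $\lambda=\lambda_t$. Along the optimal plan put

$$
\delta_j=x_{t+j}-m_t,\qquad r_{jk}=x_{t+j}-\bar x_{t+k},\qquad \Pi_k=\Lambda_{t+k}^{-1}.
$$

The cost is $\sum_j|\delta_j|^2+\sum_k\operatorname{tr}\Pi_k$. By (14), its first-order condition is

$$
\delta_j=\sum_{k=j}^n\Pi_k^2r_{jk}. \tag{17}
$$

Let $\delta_*=\max_j|\delta_j|$. Since $\sum_{j\le k}r_{jk}r_{jk}^{\top}\preceq\Pi_k^{-1}$, some $i\le k$ has $|\Pi_k^{1/2}r_{ik}|\le\sqrt{d/k}$. Also $r_{jk}-r_{ik}=\delta_j-\delta_i$. Hence, for $j\le k$,

$$
|\Pi_k^{1/2}r_{jk}|\le\sqrt{d/k}+2\sqrt\lambda\,\delta_* .
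$$

Inserting this in (17) gives $\delta_*\le2\lambda^{3/2}\sqrt{dn}+2n\lambda^2\delta_*$. As $n\lambda^2\le1/8$, we get $\delta_*\le4\lambda^{3/2}\sqrt{dn}$, and then

$$
|\Pi_k^{1/2}r_{jk}|\le2\sqrt{d/k}. \tag{18}
$$

Now let $P_tv=\lambda_vv$ and $F=|v\cdot e_t|+\max_j|v\cdot\delta_j|$. Write $\Pi_k^{-1}=\Lambda_t+GG^{\top}$, where $G$ has the planned columns $g_t,\dots,g_{t+k-1}$. In direction $v$, all planned positions and running averages are within $F$ of $\bar x_t$. Thus $|v\cdot r_{jk}|\le2F$ and $|G^{\top}v|\le2F\sqrt k$. Also $\|\Pi_k^{1/2}G\|\le1$.

Applying the identity $\Pi_kv=\lambda_v(v-\Pi_kGG^{\top}v)$ twice gives

$$
\Pi_k^2v=\lambda_v^2v-\lambda_v(\lambda_vI+\Pi_k)\Pi_kGG^{\top}v .
$$

With (18), this yields $|r_{jk}^{\top}\Pi_k^2v|\le(2+8\sqrt d)\lambda^2F$. By (16) and (17), $\max_j|v\cdot\delta_j|\le F/11$. Rearranging proves the lemma. ∎

**Lemma 13.** Under (16), with $\varrho_t=(t+0.1)/(t+1)$:

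(a) $\mu_{t+1}-\mu_t\le2f_t^2$;

(b) $\mathbb E_t\sqrt{f_{t+1}}\le\sqrt{\varrho_tf_t}$;

(c) $\mathbb P\big(f_{t+1}\le(1-\lambda_{t+1}/4)f_t\,\big|\,I_t\big)\ge1/8$.

*Proof.* Drop the index $t$, and use primes for time $t+1$. Put $\xi=x_{t+1}-\bar x_t$. Then

$$
e'=\tilde e+(m'-m),\qquad \tilde e=e-\xi/(t+1).
$$

Use coordinates in an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\mu=\mu^{(1)}\le\dots\le\mu^{(d)}$, whose first vector attains $f$. In this proof the subscripts $1$ and $i$ denote coordinates. By Lemma 12 there are numbers $|\epsilon_i|\le0.1$ with

$$
g_i=c_t(1+\epsilon_i)e_i,\qquad \tilde e_i=\frac{t-\epsilon_i}{t+1}\,e_i. \tag{19}
$$

In particular $0.6f\le|g_1|\le1.1f$ and $|\tilde e_1|\le\varrho f$. The Rayleigh quotient gives $\mu'\le\mu+g_1^2$, which proves (a).

*Degenerate cases.* If $f=0$, the first basis vector remains an eigenvector for the least eigenvalue. It is orthogonal to $\tilde e$ and $Pg$, so $f'=0$.

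Now let $f>0$. Choose a unit eigenvector $v$ of $\Lambda'$ for $\mu'$, with $g\cdot v\ge0$. It is determined by $I_t$. If $g\cdot v=0$, then $v$ is also an eigenvector of $\Lambda$ and is orthogonal to $\xi$. By Lemma 12 it is orthogonal to $e$. It is then orthogonal to $\tilde e$ and $Pg$, so again $f'=0$. In both cases (b) and (c) hold.

*The rotation of the eigenvector.* Suppose $g\cdot v>0$. The eigenvector equation reads

$$
(\mu'-\mu^{(i)})v_i=g_i\,(g\cdot v).
$$

Rank-one interlacing gives $\mu\le\mu'\le\mu^{(i)}$ for $i>1$. Hence $g_1v_1>0$, and $g_iv_i\le0$ for $i>1$. Write $g_1v_1=\alpha|g_1|$ and $g\cdot v=\gamma|g_1|$, so that $0<\gamma\le\alpha\le1$.

For any vector $w$ with coordinates $w_i=\vartheta_ig_i$, where $\vartheta_i>0$, these signs imply

$$
v\cdot w=|w_1|\big[\gamma+(1-\bar\vartheta)(\alpha-\gamma)\big], \tag{20}
$$

where $\bar\vartheta$ is a weighted average of the ratios $\vartheta_i/\vartheta_1$.

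For $w=\tilde e$, (19) places these ratios in $[(9/11)^2,(11/9)^2]\subset[1/2,3/2]$. For $w=Pg$ they lie in $(0,1]$. By (15) and (20), $f'\le|A+\beta\nu|$, where $\nu$ is standard normal and

$$
|A|=|v\cdot\tilde e|\le\varrho f\,\frac{1+\gamma}2,\qquad \beta=\frac{v\cdot Pg}{\sqrt{1+g^{\top}Pg}}\le\lambda|g_1|\le0.11f\le\frac{\varrho f}5 .
$$

The identity $Pg=(1+g^{\top}Pg)P'g$ also gives $\beta\ge\lambda'\,(g\cdot v)\ge0.6\lambda'\gamma f$.

*Proof of (b).* For all real $x$,

$$
|1+x|^{1/2}\le1+\frac x2-\frac{x^2}8+\frac{x^3}{16}+x^4 .
$$

For $x\ge-1$ this follows from Taylor's formula. For $x<-1$ the right side is at least $1+5x^2/16\ge|x|/2\ge\sqrt{|x|-1}$. Hence, for $0\le r\le1/5$,

$$
\mathbb E|1+r\nu|^{1/2}\le1-r^2/8+3r^4\le1 .
$$

The variable $|A+\beta\nu|$ is stochastically increasing in $|A|$. Replacing $|A|$ by $\varrho f$ proves (b).

*Proof of (c).* If $\gamma\le1/2$, then $f'\le0.86f$ whenever $|\nu|\le1$. If $\gamma>1/2$, then $f'$ is stochastically dominated by $|f+\beta\nu|$. This is at most $(1-0.3\lambda')f$ when $-2\le\nu\le-1$. Both events have probability greater than $1/8$. ∎

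### G.3 Proof of part (i)

If (16) never holds, then $P_\infty\ne0$. Otherwise, from the first time it holds, Lemma 13(b) makes $\big(f_t/\prod_{k<t}\varrho_k\big)^{1/2}$ a nonnegative supermartingale. It is almost surely bounded, so $f_t=O(t^{-0.9})$. By Lemma 13(a), $\mu_t$ is bounded, and again $P_\infty\ne0$.

Given all the data, $s$ has law $\mathcal N(m_\infty,P_\infty)$. This law has no atom, so $\mathbb P(x_\infty=s)=0$. ∎

### G.4 Proof of the lower bound in part (ii)

By (i) it suffices to treat large $N$. Put

$$
V_t=\mu_t/\sqrt N,\qquad Z_t=(N^{1/4}f_t)^{1/2},\qquad K=(110\sqrt d)^{1/2}.
$$

Condition (16) is $V_t\ge K$. Let $\tau$ be the first time $t\ge N$ at which it holds.

*Step 1: the state at time $\tau$.* Lemma 10 with $\chi_t=1$ gives the first two bounds below, and also $\mathbb Ep_N\le C/\sqrt N$. Doob's inequality then gives the third:

$$
\mathbb E\sum_{t\ge1}|x_{t+1}-m_t|^2\le C\sqrt N,\qquad \mathbb E\sum_{t\le N}|x_t-s|^2\le C\sqrt N,\qquad \mathbb E\sup_{t\ge N}|m_t-s|^2\le\frac C{\sqrt N}.
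$$

With probability at least $1/2$, all three hold without the expectations, for a larger $C$. On this event, for all $t\ge N$, we have $\sum_{k\le t}|x_k-s|^2\le Ct/\sqrt N$ and hence $|e_t|\le CN^{-1/4}$. On the same event, (14) gives $\mu_N\le C\sqrt N$, and $\mu_{t+1}-\mu_t\le|g_t|^2\le C\sqrt N$ for $t\ge N$.

Thus there is $L\ge K$, independent of $N$, with

$$
\mathbb P(\tau=\infty)+\mathbb P(\tau<\infty,\ V_\tau\le L,\ Z_\tau\le L)\ge\tfrac12. \tag{21}
$$

*Step 2: learning stops with probability bounded below.* Work on the second event in (21). Let $\tau'$ be the first time after $\tau$ with $V_t>2L$ or $Z_t>2L$. For $\tau\le t<\tau'$, Lemma 13(a) gives

$$
V_{t+1}-V_t\le2Z_t^4/N\le8L^2Z_t^2/N .
$$

For large $N$ it follows that $V_{t+1}\le3L$, that is, $\lambda_{t+1}\ge1/(3L\sqrt N)$. By Lemma 13(b) and (c),

$$
\mathbb E_t(Z_t-Z_{t+1})\ge0,\qquad \mathbb E_t(Z_t-Z_{t+1})_+^2\ge c_*Z_t^2/N,
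$$

where $c_*=1/(4608L^2)$.

Fix $\kappa>0$ and put $\zeta=\kappa^2c_*/(32L^2)$. Using $e^x\ge1+x+x_+^2/2$, we obtain for all sufficiently large $N$

$$
\mathbb E_te^{\kappa(Z_t-Z_{t+1})}\ge1+\frac{\kappa^2c_*Z_t^2}{2N}\ge\exp\Big(\frac{\kappa^2c_*Z_t^2}{4N}\Big)\ge e^{\zeta(V_{t+1}-V_t)} .
$$

Since $V_{t+1}$ is $I_t$-measurable, the process

$$
Y_t=\exp\big(-\kappa Z_t-\zeta(V_t-V_\tau)\big),
$$

stopped at $\tau'$, is a submartingale with values in $(0,1]$. It starts from at least $e^{-\kappa L}$. If $\tau'<\infty$, then $Y_{\tau'}\le\max(e^{-2\kappa L},e^{-\zeta L})$.

As $\zeta$ is quadratic in $\kappa$, we can choose $\kappa$, depending only on $L$, so that this maximum is at most $\frac12e^{-\kappa L}$. Optional stopping gives $\mathbb P(\tau'=\infty\,|\,I_\tau)\ge\frac12e^{-\kappa L}$.

Combining this with (21), we have $V_\infty\le2L$ with probability at least $\frac14e^{-\kappa L}$. Therefore

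$$
\mathbb E|x_\infty-s|^2=\mathbb E\operatorname{tr}P_\infty\ge\frac{e^{-\kappa L}}{8L\sqrt N}.\qquad ∎
$$
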